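# The Critical Depth of Layerwise Local Adaptive Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

FED-LAMB lets each client normalize its update layer by layer before the server averages the models. It was proposed with the expectation that it benefits from depth and tolerates heterogeneous data. We determine the role of depth for wide fully connected networks in the kernel regime.

Consider $n$ clients with one or two examples each, and inputs at angle at least $\delta$ from one another. For ReLU networks there is a critical depth of order $n/\delta$. Above it, FED-LAMB fits every labelling under every split, at a linear rate and without drift correction. Below it, there are data sets with one class per client on which every client's loss increases and every training example becomes misclassified, however wide the network is. Centering the activation lowers the critical depth to order $\log n$ for fixed $\delta$. The results allow momentum and any number of local steps, and the guarantees extend to larger clients.

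## 1 Introduction

In Federated Learning (FL), $n$ clients keep their data and cooperate through a server to solve

$$\min_\theta\ f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta). \tag{1}$$

The paper *Layerwise and Dimensionwise Local Adaptive Method* [Anonymous] introduces FED-LAMB for multilayer models; see also Karimi et al. [2023]. Its most distinctive thesis concerns depth. It states a bound that decreases with the number of layers, and it expects the method's advantage to grow on deeper networks. Its experiments include a severe form of heterogeneity, in which each client holds one class.

Normalizing before averaging is biased, so convergence under such heterogeneity needs an explanation. Overparameterization is the natural candidate, since a wide network can satisfy all clients at once. We show that width is not enough and that sufficient depth is. Our contributions are as follows:

- We prove that FED-LAMB converges linearly to zero training loss on deep, wide ReLU networks, for arbitrary labels and any split into clients of comparable size. To our knowledge, this is the first such guarantee for a layerwise normalized method without drift correction.
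- At smaller depth, we construct data that a linear model can fit but on which FED-LAMB learns the wrong label for every example. For clients with one or two examples, the two results locate the critical depth up to an absolute constant.
- We show that subtracting the mean of the activation reduces the critical depth from linear to logarithmic in the number of clients.

**Adaptive gradient methods.** Layerwise normalization comes from LARS and LAMB [You et al., 2017, 2020]. Chen et al. [2020] showed that client-specific adaptive rates can make local methods diverge, and proposed sharing the second moment. Takezawa et al. [2025] showed that local Muon can stall on convex losses, and repaired it with control variates. Zhang et al. [2026] showed that normalizing before averaging can remove linear speedup.

**Federated learning.** Federated averaging [McMahan et al., 2017] fits heterogeneous data on sufficiently wide networks, both shallow [Huang et al., 2021] and deep [Deng et al., 2022]. These guarantees need no minimum depth.

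**Wide and deep networks.** We use the tangent kernel limit [Jacot et al., 2018, Yang, 2020] and the stability of activation patterns [Allen-Zhu et al., 2019]. Yang and Littwin [2023] derive such limits for adaptive optimizers. The deep ReLU kernel is known to approach a constant plus a diagonal [Hayou et al., 2019, Xiao et al., 2020], and centered activations are known to decorrelate inputs exponentially fast [Agarwal et al., 2021]. We need layer-by-layer versions of both facts. Our convergence proof borrows range and cut arguments from consensus theory [Hendrickx and Tsitsiklis, 2013].

## 2 Layerwise Adaptive Method on Wide Networks

**Notations:** The letters $c,C$ denote positive absolute constants, and $\asymp,\lesssim,\gtrsim$ hide such constants. The norm $\|\cdot\|$ is Euclidean or Frobenius. The data are $(x_j,y_j)_{j\le N}$. Client $i$ holds the examples in $I_i$, these sets partition the data, and $k_i=|I_i|$.

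### 2.1 Networks and Layer Kernels

The network has width $m$, an input layer, $L$ square hidden layers and an output layer:

$$z^0=W^0x,\qquad h^\ell=\sigma(z^{\ell-1}),\qquad z^\ell=W^\ell h^\ell,\qquad \mathcal N(\theta,x)=\nu z^{L+1}\in\mathbb R .$$

Here $\nu>0$ is a fixed output scale. All layers are trained. Initially the weights are independent centered Gaussians, with variance $1$ in $W^0$ and $1/m$ elsewhere. We consider two activations:

- **ReLU:** $\sigma(u)=\sqrt2\,u_+$, which amounts to He initialization.
- **Centered ReLU:** $\sigma(u)=\sqrt{2\pi/(\pi-1)}\,\big(u_+-1/\sqrt{2\pi}\big)$.

Let $\hat\sigma(\rho)=\mathbb E[\sigma(u)\sigma(u')]$ for standard Gaussians with correlation $\rho$. For ReLU, Cho and Saul [2009] give

$$\hat\sigma(\cos\vartheta)=\big(\sin\vartheta+(\pi-\vartheta)\cos\vartheta\big)/\pi .$$

Centering replaces $\hat\sigma$ by $(\pi\hat\sigma-1)/(\pi-1)$. Put $\chi=\hat\sigma'(1)$, so that $\hat\sigma'(\rho)=\chi(1-\arccos(\rho)/\pi)$ in both cases. With $\rho_0=\rho$ and $\rho_\ell=\hat\sigma(\rho_{\ell-1})$, define

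$$K_\ell(\rho)=\rho_\ell\prod_{s=\ell}^L\Big(1-\frac{\arccos\rho_s}{\pi}\Big),\qquad 1\le\ell\le L. \tag{2}$$

This is the limiting cosine between the gradients of $\mathcal N$ in layer $\ell$ at two unit inputs with inner product $\rho$. We also write $K_\ell$ for the matrix $\big(K_\ell(\langle x_j,x_{j'}\rangle)\big)_{j,j'}$.

### 2.2 Layerwise Learning with Periodic Averaging

The local losses are $f_i(\theta)=\frac1{2k_i}\sum_{j\in I_i}(\mathcal N(\theta,x_j)-y_j)^2$. We use the identity scaling function, as in the experiments of [Anonymous], and no weight decay, as in its theory. All clients take part and use full local gradients. We omit the bias corrections of the moments and set $0/0=0$.

**Algorithm 1** FED-LAMB

1. Choose $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$. Start from $\bar\theta_0$, with $M_i=0$ and $v_i=\hat v=\epsilon\mathbf 1$.
2. In round $r$, each client sets $\theta_i=\bar\theta_{r-1}$ and repeats $T$ times:
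$$M_i\leftarrow\beta_1M_i+(1-\beta_1)\nabla f_i(\theta_i),\qquad v_i\leftarrow\beta_2v_i+(1-\beta_2)\nabla f_i(\theta_i)^2,$$
$$p_i=\frac{M_i}{\sqrt{\hat v}+\epsilon},\qquad \theta_i^\ell\leftarrow\theta_i^\ell-\alpha_r\|\theta_i^\ell\|\frac{p_i^\ell}{\|p_i^\ell\|}\quad\text{for every layer }\ell .$$
3. The server ends the round by setting $\bar\theta_r=\frac1n\sum_i\theta_i$ and $\hat v\leftarrow\max(\hat v,\frac1n\sum_iv_i)$.

We write $e^r_j=\mathcal N(\bar\theta_r,x_j)-y_j$ for the residuals.

## 3 On the Convergence and Divergence of FED-LAMB

### 3.1 Finite Time Analysis

We assume the following.

**H1.** *(Separated data) The inputs are unit vectors with pairwise angles at least $\delta\in(0,1]$, and $|y_j|\le1$.*

**H2.** *(Kernel regime) The learning rates are*
$$\alpha_r=\frac{\eta_r}{Tm\nu\sum_{\ell=1}^L\chi^{(L+1-\ell)/2}},\qquad\eta_r>0 .$$
*The width tends to infinity while $(\eta_r)$ and all other quantities stay fixed.*

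With this scaling, round $r$ changes a prediction by at most $\eta_r+o(1)$. Put $S_R=\sum_{r\le R}\eta_r$. Neither assumption restricts how labels or inputs are distributed among the clients.

**Theorem 1** (Above the critical depth). *Assume H1–H2, and let every client hold at most $2k$ examples, with $k\ge1$. Suppose that either*

*(a) the activation is ReLU, every client holds at least $k$ examples, and $L\ge Cnk^2/\delta$; or*

*(b) the activation is the centered ReLU and $L\ge C\log(2nk/\delta)$.*

*Put $P=Cn^4k^5/(1-\beta_1)$, and let $(1-1/P)\eta_r\le\eta_{r+1}\le\eta_r$. Then, for all $T$ and $R$, with probability tending to one,*

$$\|e^R\|_\infty\le\Big(2\|e^0\|_\infty-\frac{c\,S_R}{nk}\Big)_++P\eta_R. \tag{3}$$

For example, if $\|e^0\|_\infty\le2$, the schedule $\eta_r=\frac14(1-1/P)^{r-1}$ reaches accuracy $\varepsilon\le1$ in $O(P\log(P/\varepsilon))$ rounds. This number does not depend on $\delta$, the labels or the split.

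**Theorem 2** (Below the critical depth). *Let $L\ge2$ and $\delta\in(0,1]$. Suppose that either*

*(a) the activation is ReLU and $n\ge C\max(1,L\delta)$; or*

*(b) the activation is the centered ReLU and $n\ge e^{CL}$.*

*There is a data set satisfying H1, with linearly independent inputs and labels $\pm1$, in which each of the $n$ clients holds one or two examples of a single class, such that the following holds under H2. For all $T,\beta_1,\beta_2,\epsilon$, every schedule with $\eta_r\le1/4$, and every $R$ with $S_R\ge1$,*

$$\liminf_{m\to\infty}\ \mathbb P\Big(y_j\,\mathcal N(\bar\theta_R,x_j)<-\frac{6S_R}{n}\ \text{ for all }j\Big)\ \ge\ 1-4n\,e^{-4/(n\nu)^2}. \tag{4}$$

For a small output scale $\nu$, every example is therefore misclassified with high probability, by a margin that grows with training.

Call *critical depth* the least depth from which the guarantee (3) holds for all data satisfying H1 with one or two examples per client. For $n\ge C$, the two theorems give:

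| Activation | Critical depth |
|---|---|
| ReLU | $\Theta(n/\delta)$ |
| Centered ReLU | $\Theta(\log n)$, whenever $\delta\ge n^{-O(1)}$ |

### 3.2 Important Intermediary Lemmas

All proofs are in the Appendix. The first lemma reduces the algorithm to a recursion on residuals. Let $\omega_\ell\propto\chi^{-\ell/2}$ with $\sum_{\ell=1}^L\omega_\ell=1$, and define

$$D(\mu)=\sum_{\ell=1}^L\omega_\ell\frac{K_\ell\mu}{\sqrt{\mu^\top K_\ell\mu}} .$$

Each $K_\ell$ has unit diagonal, so $\|D(\mu)\|_\infty\le1$ by the Cauchy–Schwarz inequality.

**Lemma 1.** *Under H1–H2, $(e^0,\dots,e^R)$ converges in distribution to the following recursion. Initially $\mu_i=0$, and $e^0+y$ is a centered Gaussian vector with variances $\nu^2$. In round $r$, client $i$ sets $\tilde e_i=e^{r-1}\in\mathbb R^N$ and repeats $T$ times*

$$\mu_i\leftarrow\beta_1\mu_i+(1-\beta_1)\,\tilde e_i|_{I_i},\qquad \tilde e_i\leftarrow \tilde e_i-\frac{\eta_r}{T}D(\mu_i), \tag{5}$$

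*where $|_{I_i}$ sets the other coordinates to zero. Then $e^r=\frac1n\sum_i\tilde e_i$. Almost surely, $D$ is never evaluated at zero.*

The second lemma says that in a deep network, a client affects other clients' predictions mainly through a common shift.

**Lemma 2.** *Under H1,*

$$K_\ell=a_\ell\mathbf 1\mathbf 1^\top+(1-a_\ell)(I+E_\ell), \tag{6}$$

*where $a_\ell\in[0,1)$ and the entries of $E_\ell$ are at most $\xi$ in absolute value.*

- *For ReLU, $\xi=C/(L\delta)$, $a_1=0$, and $a_\ell\asymp(\ell/L)^3$ for $\ell\ge2$.*
- *For the centered ReLU, $\xi=C\delta^{-2}e^{-cL}$ and $a_\ell=0$.*

The third lemma drives the counterexample. For $t_0>0$, put

$$\kappa_\ell=\sqrt{\frac{2}{1+K_\ell(e^{-t_0})}},\qquad\Theta_1(t)=\sum_\ell\omega_\ell K_\ell(e^{-t}),\qquad\Theta_2(t)=\sum_\ell\omega_\ell\kappa_\ell K_\ell(e^{-t}).$$

Consider an input whose inner product with each of a client's examples is $e^{-t}$. If the client has one example, $|D|$ equals $\Theta_1(t)$ at that input. If it has two examples with inner product $e^{-t_0}$ and equal entries of $\mu$, then $|D|$ equals $\Theta_2(t)$.

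**Lemma 3.** *Let $L\ge2$. There are $t_0,t,h>0$ and $p\in(0,1)$, with $e^{-t_0}\le\cos\delta$ and $t-h\ge t_0$, such that*

$$(1-p)\Theta_2(t)-p\,\Theta_1(t-h)\ge4g,\qquad p\,\Theta_1(t)-(1-p)\Theta_2(t+h)\ge4g. \tag{7}$$

*Here $g=c/\max(1,L\delta)$ for ReLU, and $g=e^{-CL}$ for the centered ReLU.*

In the resulting example, two-example clients outweigh the others in the early layers, and one-example clients do so in the late layers. Each group's predictions are relatively more sensitive to the layers where it is outweighed.

### 3.3 Comparison with FED-LAMB, Local Muon and Local SGD Bounds

**FED-LAMB bound in [Anonymous]:** That bound concerns stationarity, assumes a bounded scaling function, and decreases smoothly with depth. We do not use it. In our heterogeneous setting, depth acts through a threshold that grows with the number of clients.

**Local Muon bound in Takezawa et al. [2025]:** Their lower bound is proportional to the mean squared norm of the client gradients at the optimum. That quantity is zero here, since all clients can be fitted together. Theorem 2 exhibits a failure that survives interpolation.

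**Local SGD on wide networks:** Those analyses rely on one positive definite kernel. If all our $K_\ell$ were equal to a single matrix $K$, then $e^\top K^{-1}e$ would likewise decrease along the small-step flow of (5). The failure comes from normalizing different kernels separately.

**Dimensionwise adaptivity:** With $\epsilon$ fixed and $m\to\infty$, the estimate $\hat v$ stays at its initial value on all but a vanishing fraction of the hidden weights. Our theorems therefore describe the layerwise mechanism. They do not cover an $\epsilon$ that shrinks with the width.

## 4 Conclusion

On wide networks in the kernel regime, depth determines whether FED-LAMB tolerates arbitrary heterogeneity. The required depth is linear in the number of clients for ReLU and logarithmic for its centered version. These are worst-case statements for the square loss, full local gradients and full participation. Feature learning, minibatch noise, the sharp dependence on $k$, and very unequal client sizes for ReLU remain open.

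## References

N. Agarwal, P. Awasthi, and S. Kale. A deep conditioning treatment of neural networks. *ALT*, 2021.

Z. Allen-Zhu, Y. Li, and Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.

Anonymous. Layerwise and dimensionwise local adaptive method. Manuscript.

X. Chen, X. Li, and P. Li. Toward communication efficient adaptive gradient method. *FODS*, 2020.

Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

Y. Deng, M. M. Kamani, and M. Mahdavi. Local SGD optimizes overparameterized neural networks in polynomial time. *AISTATS*, 2022.

S. Hayou, A. Doucet, and J. Rousseau. Mean-field behaviour of neural tangent kernel for deep neural networks. arXiv:1905.13654, 2019.

J. Hendrickx and J. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Trans. Automatic Control*, 2013.

B. Huang, X. Li, Z. Song, and X. Yang. FL-NTK: A neural tangent kernel-based framework for federated learning analysis. *ICML*, 2021.

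A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

B. Karimi, P. Li, and X. Li. Fed-LAMB: Layer-wise and dimension-wise locally adaptive federated learning. *UAI*, 2023.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

Y. Takezawa, A. Koloskova, X. Jiang, and S. U. Stich. FedMuon: Federated learning with bias-corrected LMO-based optimization. arXiv:2509.26337, 2025.

L. Xiao, J. Pennington, and S. Schoenholz. Disentangling trainability and generalization in deep neural networks. *ICML*, 2020.

G. Yang. Tensor programs II: Neural tangent kernel for any architecture. arXiv:2006.14548, 2020.

G. Yang and E. Littwin. Tensor programs IVb: Adaptive optimization in the infinite-width limit. arXiv:2308.01814, 2023.

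Y. You, I. Gitman, and B. Ginsburg. Large batch training of convolutional networks. arXiv:1708.03888, 2017.

Y. You et al. Large batch optimization for deep learning: Training BERT in 76 minutes. *ICLR*, 2020.

H. Zhang, B. Kong, J. Geng, and Z. Huang. SUDA-Muon: Structural design principles and boundaries for fully decentralized Muon. arXiv:2604.23980, 2026.

## A Theoretical Analysis

### A.1 Intermediary Lemmas

**Proof of Lemma 1.**

*The recursion is well defined.* The Taylor coefficients of $\hat\sigma$ are nonnegative. They are positive in degree one and in every positive even degree. The coefficients of $K_\ell$ and $\rho_{L+1}$ dominate those of a positive multiple of $(1+\rho)\hat\sigma(\rho)$, so they are positive in every positive degree. Polynomials without constant term interpolate arbitrary values on distinct unit vectors. Hence the matrices $K_\ell$ and the initial covariance $\nu^2\rho_{L+1}$ are positive definite. In particular, the limiting $e^0$ has a density.

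Fix $e^0$ with no zero entry, and multiply all $\eta_r$ by a real parameter $s$. We claim that, outside a countable set of $s$, the history up to any given step agrees with one of finitely many real-analytic functions on $\mathbb R$. Each of these branches has all residuals equal to $e^0$ at $s=0$.

We argue by induction. On a branch, the next $\mu$ is analytic and is nonzero at $s=0$. The function $\mu^\top K_\ell\mu\ge0$ thus has isolated zeros of even order, and it has an analytic square root. The quotient of $\mu$ by this root is bounded, hence analytic. Discarding the zeros and choosing a sign for each root proves the claim.

The recursion is positively homogeneous in $(e^0,\eta)$. The initial vectors that lead to $\mu=0$ therefore meet almost every ray in a countable set, and have probability zero.

*Linearization.* Let $b^\ell=\partial\mathcal N/\partial z^\ell$, so that $\nabla_\ell\mathcal N=b^\ell(h^\ell)^\top$ for $1\le\ell\le L$. We use the following consequences of the master theorem of Yang [2020], valid at initialization for finitely many inputs:

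- The empirical law of the entries of $z^\ell$, for $\ell\le L$, tends to the standard Gaussian.
- $\|h^\ell\|_4^4=O(m)$ and $\|\partial\mathcal N/\partial h^\ell\|_4^4=O(1/m)$.
- The Gram matrix of the vectors $\nabla_\ell\mathcal N(x_j)/\sqrt m$ tends to $\nu^2\chi^{L+1-\ell}K_\ell$.
- The outputs tend in law to a centered Gaussian with covariance $\nu^2\rho_{L+1}$.

The hidden matrices also have bounded operator norms and satisfy $\|W^\ell\|/\sqrt m\to1$. By Skorokhod's representation, we may argue as if all these statements held almost surely.

Because the steps are normalized, all local and global models lie in a convex set on which $W^0,\dots,W^L$ move by $O(m^{-1/2})$ and $W^{L+1}$ moves by $O(1/m)$. On this set, forward induction shows that each $z^\ell$ moves by $O(1)$ in norm.

For any $s>0$, only $O(s^{-2})$ entries of initial magnitude above $s$ can change sign. Thus $o(m)$ entries change sign in total. By the fourth moment bound, the initial vector $\partial\mathcal N/\partial h^{\ell+1}$ has norm $o(1)$ on these entries. Backward induction then shows that each $b^\ell$ moves by $o(1)$.

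The hidden-layer gradients consequently move by $o(\sqrt m)$, uniformly on this set. The input and output layers change the predictions by $O(m^{-1/2})$. Integrating along segments, the predictions equal their initial linearization in the hidden layers, up to $o(1)$.

*The second moment.* The algorithm computes a fixed number of gradients, each of squared norm $O(m)$. Only $O(m)$ coordinates can therefore have $\hat v\ne\epsilon$. On those coordinates, an initial gradient $b^\ell(h^\ell)^\top$ has squared norm at most

$$O(\sqrt m)\,\|b^\ell\|_4^2\,\|h^\ell\|_4^2=o(m).$$

Since $\hat v\ge\epsilon$, the vector $p_i^\ell$ is a fixed positive multiple of $\sum_j(\mu_i)_j\nabla_\ell\mathcal N(\bar\theta_0,x_j)+o(\sqrt m)$. The limiting $\mu_i$ is nonzero, so normalization passes to the limit. Induction over the steps, with H2, gives (5). ∎

**Proof of Lemma 2.**

*ReLU.* Write $\rho_\ell=\cos\vartheta_\ell$ and $\vartheta_{\ell+1}=\varphi(\vartheta_\ell)$. The map $\varphi$ is increasing from $[0,\pi]$ onto $[0,\pi/2]$. On $[0,\pi/2]$ it is analytic, with $\varphi'>0$, $\varphi(\vartheta)<\vartheta$ for $\vartheta>0$, and

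$$\varphi(\vartheta)=\vartheta-\vartheta^2/(3\pi)+O(\vartheta^3).$$

Use $w=1/\vartheta_1\ge2/\pi$ as the parameter. Since $1/\varphi(\vartheta)-1/\vartheta\asymp1$, we have $\vartheta_\ell\asymp1/(\ell+w)$ and $\sum_{\ell\ge1}\vartheta_\ell^2\le C$.

Both $\varphi'(\vartheta)\vartheta^2/\varphi(\vartheta)^2$ and $(1-\vartheta/\pi)\vartheta^3/\varphi(\vartheta)^3$ are positive and equal to $1+O(\vartheta^2)$. Multiplying each along the orbit gives

$$-\frac{d\vartheta_\ell}{dw}\asymp\vartheta_\ell^2,\qquad \Pi_\ell:=\prod_{s=\ell}^L\Big(1-\frac{\vartheta_s}\pi\Big)\asymp\Big(\frac{\ell+w}{L+w}\Big)^3. \tag{8}$$

Differentiating $K_\ell=\Pi_\ell\cos\vartheta_\ell$ yields

$$0\le\frac{dK_\ell}{dw}\lesssim\Pi_\ell\sum_{s=\ell}^L\vartheta_s^2\lesssim\frac{L+1-\ell}{L^2}. \tag{9}$$

Take $a_\ell=K_\ell(-1)$, which corresponds to $w=2/\pi$. Then $a_1=0$. For $\ell\ge2$ we have $\cos\vartheta_\ell\ge1/\pi$, so (8) gives $a_\ell\asymp(\ell/L)^3$. Also $\vartheta_s\gtrsim1/L$ on this orbit, so $1-a_\ell\gtrsim(L+1-\ell)/L$. Every pair of distinct inputs has $w\le C/\delta$. Integrating (9) proves (6).

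*Centered ReLU.* The Taylor coefficients of $\hat\sigma$ sum to one. The constant coefficient is zero, and the linear one is $\pi/(2\pi-2)<3/4$. Thus $|\hat\sigma(\rho)|\le|\rho|(3+|\rho|)/4$, and each iteration multiplies $|\rho|/(1-|\rho|)$ by at most $4/5$.

Since $\hat\sigma$ is increasing and $\hat\sigma(-1)>-\cos1$, distinct inputs have $|\rho_1|\le\cos\delta$. Hence $|\rho_s|\le\xi_0:=C\delta^{-2}(4/5)^{L/2}$ for $s\ge L/2$. If $\xi_0>1/2$, the claim is trivial. Otherwise (2) gives $|K_\ell|\le\xi_0$ for $\ell\ge L/2$, and $|K_\ell|\le(2/3)^{L/2}$ for $\ell<L/2$. ∎

**Proof of Lemma 3.**

*The two kernels decay at different rates.* Let $\mathcal E(\rho)=\rho\hat\sigma'(\rho)/\hat\sigma(\rho)$ on $(0,1)$. This is the mean degree when the terms of the series $\hat\sigma(\rho)$ are used as weights, and $\rho\mathcal E'(\rho)$ is the variance. So $\mathcal E'>0$, and $\mathcal E$ increases to $\chi$. By (2),

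$$K_{\ell+1}/K_\ell=\chi/\mathcal E(\rho_\ell). \tag{10}$$

It follows that $\kappa_\ell$ and $\psi_\ell(t):=-\frac d{dt}\log K_\ell(e^{-t})>0$ both decrease strictly with $\ell$. With the probability weights $q_\ell=\omega_\ell K_\ell(e^{-t})/\Theta_1(t)$,

$$\Big(\log\frac{\Theta_1}{\Theta_2}\Big)'=\frac{\sum_{\ell<\ell'}q_\ell q_{\ell'}(\kappa_\ell-\kappa_{\ell'})(\psi_\ell-\psi_{\ell'})}{\sum_\ell q_\ell\kappa_\ell}>0. \tag{11}$$

On $[t_0,2t_0]$, let $d_-$ be the minimum of (11) and let $d_+\ge d_-$ be the maximum of $-(\log\Theta_2)'$. Divide this interval into $J=\lceil2d_+/d_-\rceil$ pieces of length $h$. Let $A_j$ and $B_j$ be the drops of $\log\Theta_1$ and $\log\Theta_2$ on piece $j$. Then

$$\sum_{j<J}(B_{j+1}-A_j)\ge\sum_{j\le J}(B_j-A_j)-B_1\ge t_0d_-/2 .$$

Some interior grid point $t$ therefore satisfies

$$\Delta:=\log\frac{\Theta_1(t)\Theta_2(t)}{\Theta_1(t-h)\Theta_2(t+h)}\ge\frac{t_0d_-^2}{6d_+}.$$

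Choose $p/(1-p)$ to be the geometric mean of $\Theta_2(t+h)/\Theta_1(t)$ and $\Theta_2(t)/\Theta_1(t-h)$. The left sides of (7) become

$$(1-p)\Theta_2(t)(1-e^{-\Delta/2})\qquad\text{and}\qquad p\,\Theta_1(t)(1-e^{-\Delta/2}). \tag{12}$$

*ReLU.* Choose $e^{-t_0}=\cos(\max(\delta,1/L))$. On $[t_0,2t_0]$ we have

$$w\asymp\min(1/\delta,L),\qquad -t_0\frac{dw}{dt}\asymp w,\qquad\cos\vartheta_\ell\ge1/\pi\quad(\ell\ge1).$$

By (8), $\Theta_1\asymp\Theta_2\asymp1$. By (9), $t_0d_+\lesssim w/L$.

The ratio (10) equals $1+\tan\vartheta_\ell/(\pi-\vartheta_\ell)$. For layers $\ell\ge L/2$, (8) thus gives

$$q_\ell\asymp1/L,\qquad\kappa_\ell-\kappa_{\ell+1}\asymp1/L,\qquad t_0(\psi_\ell-\psi_{\ell+1})\asymp w/L^2 .$$

Keeping only the pairs $L/2\le\ell<\ell'\le L$ in (11) yields $t_0d_-\gtrsim w/L$. Hence $\Delta\gtrsim w/L\asymp1/\max(1,L\delta)$. Since $p\asymp1-p\asymp1$, (12) proves the claim.

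*Centered ReLU.* Choose $t_0=1$. On $[1,2]$, every $\rho_\ell$ lies in $[e^{-CL},1/e]$. So $K_\ell,\omega_\ell\ge e^{-CL}$ and $d_+\le e^{CL}$. By (10), neither $K_2/K_1$ nor $\psi_1-\psi_2$ depends on $L$. The pair $(1,2)$ in (11) therefore gives $d_-\ge e^{-CL}$. Every factor in (12) is then at least $e^{-CL}$, for a larger $C$. ∎

### A.2 Proof of Theorem 1

We prove (3) for the recursion (5), with $P\eta_R/2$ in place of $P\eta_R$. Lemma 1 and the portmanteau theorem then give the result. We track the range

$$V(e)=\max(0,\max_je_j)-\min(0,\min_je_j),\qquad\|e\|_\infty\le V(e)\le2\|e\|_\infty .$$

The difficulty is that clients with tiny residuals still take steps of full length. Their oscillations could shift all predictions steadily in one direction. We show that this shift is slower than the correction of the largest residual.

**Step 1: the effect of one client.** Let $\mu$ be supported on $I_i$, scaled so that $\|\mu\|=1$, and put $z=\langle\mathbf 1,\mu\rangle$. By (6),

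$$\mu^\top K_\ell\mu=(a_\ell z^2+1-a_\ell)(1+O(k\xi)).$$

Consequently, entrywise,

$$D(\mu)=F(z)\mathbf 1+G(z)\mu+O(k\xi), \tag{13}$$

where

$$F(z)=\sum_\ell\frac{\omega_\ell\,a_\ell\, z}{\sqrt{a_\ell z^2+1-a_\ell}},\qquad G(z)=\sum_\ell\frac{\omega_\ell(1-a_\ell)}{\sqrt{a_\ell z^2+1-a_\ell}} .$$

Call $F(z)$ the *common term* and $G(z)\mu$ the *private term*. The function $F$ is odd and nondecreasing, and $|F|\le1$. Define the decreasing function

$$\Gamma(k)=G(\sqrt k)/\sqrt k\le1 .$$

We need three facts.

*(i) The private term is $\mu/\|\mu\|_\infty$ times a scalar that is at least $\Gamma(2k)$.*

Indeed, $|z|\le2k\|\mu\|_\infty$ and $1\le2k\|\mu\|_\infty^2$.

*(ii) We have $\Gamma(2k)-\Gamma(k)/2\ge\gamma:=c/k$.*

In case (b) this follows from $\Gamma(k)=k^{-1/2}$. In case (a), every summand of

$$k\Gamma(k)=\frac1L\sum_\ell\frac{1-a_\ell}{\sqrt{a_\ell+(1-a_\ell)/k}}$$

increases when $k$ doubles. Those with $a_\ell\le1/(2k)$ increase by at least $c\sqrt k$. By Lemma 2, they make up a fraction at least $ck^{-1/3}$ of the layers. Thus $2k\Gamma(2k)-k\Gamma(k)\ge c$.

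*(iii) In case (a), put $\lambda_i=2F(\sqrt{k_i})/\Gamma(k_i)$. Then $c\le\lambda_i\le Ck$, and the mean of the private term over $I_i$ is within $\Gamma(k)/2$ of $F(z)/\lambda_i$.*

The bounds on $\lambda_i$ follow from $F(1)\ge c$ and $\gamma\le\Gamma(k_i)\le1$. For the second claim, take $0<z\le\sqrt{k_i}$ by symmetry. The logarithmic derivative of $(az^2+1-a)^{-1/2}$ in $z$ decreases with $a$. So the mean of $a_\ell$ under these weights decreases with $z$, and $zG(z)/F(z)$ increases. The mean of the private term therefore satisfies

$$0\le\frac{zG(z)}{k_i}\le\Gamma(k_i)\frac{F(z)}{F(\sqrt{k_i})}=\frac{2F(z)}{\lambda_i}\le\Gamma(k),$$

which proves (iii).

**Step 2: momentum and local steps.** Rescaling $\mu_i$ does not change $D(\mu_i)$. From now on, scale it to be a weighted average of past local residuals, with weights proportional to $\beta_1^a$ at age $a$ local steps.

Let $\varrho=1-1/P\ge(1+\beta_1)/2$. During round $r$, a residual of age $a$ is within $(a+1)\varrho^{-a}\eta_r$ of $e^{r-1}$. This bound increases with $a$, so we may average it over the full geometric distribution:

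$$\big\|\mu_i-e^{r-1}|_{I_i}\big\|_\infty\le\frac{(1-\beta_1)\eta_r}{(1-\beta_1/\varrho)^2}\le\frac{4\eta_r}{1-\beta_1}. \tag{14}$$

Consider a window of $Q=\lceil Cn^3k^3/(1-\beta_1)\rceil$ rounds, renumbered $1,\dots,Q$. Let $\eta$ be its first step size, let $S$ be the sum of its step sizes, and put

$$\tau=\frac{4\eta}{1-\beta_1},\qquad A=\frac{224Q}{\gamma}.$$

Choose the constant in $P$ so that $P\ge48nA/\gamma$. Then $Q\eta/2\le S\le Q\eta$ and $\eta\le\tau\le S$. We shall prove

$$V(e^0)\ge A\eta\quad\Longrightarrow\quad V(e^Q)\le V(e^0)-\frac{\gamma S}{2n}. \tag{15}$$

Let $F_i^r$ be client $i$'s common term, averaged over round $r$. Define

$$u^r=\sum_{s\le r}\frac{\eta_s}n\sum_iF_i^s,\qquad q^r=e^r+u^r\mathbf 1 .$$

Then $V(e^r)$ is the diameter of $\{u^r,q_1^r,\dots,q_N^r\}$. The depth assumption and (13) give

$$q_j^r-q_j^{r-1}=-\frac{\eta_r}n(\phi_j^r+\zeta_j^r),\qquad|\zeta_j^r|\le Cnk\xi\le\gamma/16, \tag{16}$$

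where $\phi_j^r$ is coordinate $j$ of its owner's averaged private term.

**Step 3: the top of the range falls.** By symmetry, assume $B:=\|e^0\|_\infty=\max_je_j^0$. The premise of (15) gives $B\ge112S/\gamma$.

If $e_j^0\ge B-3S$, then by (14) its owner has, throughout the window,

$$\frac{\mu_j}{\|\mu\|_\infty}\ge\frac{B-5S}{B+2S}\ge1-\frac{\gamma}{16}.$$

By (i), $\phi_j^r\ge\Gamma(2k)-\gamma/16$. Every other example has $q_j^Q\le e_j^0+2S\le B-S$. Also $u^Q\le S\le B-S$. With (16), this gives

$$\max\big(u^Q,\max_jq_j^Q\big)\le B-\frac Sn\Big(\Gamma(2k)-\frac\gamma8\Big). \tag{17}$$

**Step 4: the bottom of the range falls more slowly.** Put $b=\min(0,\min_je_j^0)$ and

$$b^r=b-\frac1n\Big(\frac{\Gamma(k)}2+\frac\gamma{16}\Big)\sum_{s\le r}\eta_s .$$

We first show that

$$u^r\ge b^r-Cn^2k^2\tau. \tag{18}$$

In case (b), $u^r=0$ and this is immediate.

In case (a), form a star. Its center $0$ has value $Z_0^r=u^r$ and weight $\lambda_0=1$. Leaf $i$ has weight $\lambda_i$, and its value $Z_i^r$ is the mean of $q^r$ over $I_i$. Call $\lambda_aZ_a$ the mass of node $a$.

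By (iii) and (16), round $r$ transfers mass $\eta_rF_i^r/n$ from leaf $i$ to the center. Apart from these transfers, no value decreases by more than $b^{r-1}-b^r$. By (14), a transfer goes from the higher value to the lower one whenever they differ by more than $\tau$ at the start of the round.

Put $\varsigma=2\tau/\min_a\lambda_a\le C\tau$, write $\lambda(U)=\sum_{a\in U}\lambda_a$, and define

$$\Phi^r=\max_{U\subseteq\{0,\dots,n\}}\Big\{\sum_{a\in U}\lambda_a(b^r-Z_a^r)+\varsigma\,\lambda(U)^2\Big\}.$$

Let $U$ attain this maximum. Comparing it with the sets obtained by removing $a\in U$ or adding $a'\notin U$ gives

$$Z_a^r+\varsigma\lambda_a\le b^r+2\varsigma\lambda(U)\le Z_{a'}^r-\varsigma\lambda_{a'} .$$

Values outside $U$ thus exceed values inside $U$ by at least $4\tau$. Each $Z_i-Z_0$ is a mean residual, so it changes by at most $\tau$ in one round. All transfers across the boundary of $U$ in round $r$ therefore went into $U$, and internal transfers cancel.

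Evaluating the same set at time $r-1$ shows that $\Phi^r\le\Phi^{r-1}$. Since every $Z_a^0\ge b$, we have $\Phi^0\le Cn^2k^2\tau$. Taking $U=\{0\}$ proves (18).

Now fix an example $j$. If $q_j^{r-1}<u^{r-1}-\tau$, then $\phi_j^r\le0$, so $q_j$ falls by at most $\gamma\eta_r/(16n)$ in round $r$. Otherwise $q_j^r\ge u^r-2\tau$. Starting from the last round of the second kind, or from time zero if there is none, we obtain

$$\min\big(u^Q,\min_jq_j^Q\big)\ge b-\frac Sn\Big(\frac{\Gamma(k)}2+\frac\gamma8\Big)-Cn^2k^2\tau. \tag{19}$$

Subtract (19) from (17) and use (ii):

$$V(e^Q)\le V(e^0)-\frac{3\gamma S}{4n}+Cn^2k^2\tau .$$

The choice of $Q$ makes the last term at most $\gamma S/(4n)$. This proves (15).

**Step 5: summing over windows.** Return to the original numbering. At every multiple $r$ of $Q$, we claim that

$$V(e^r)\le\max\Big\{V(e^0)-\frac{\gamma S_r}{2n},\ 6A\eta_{r+1}\Big\}. \tag{20}$$

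This holds at $r=0$. For the induction, let $\eta=\eta_{r+1}$ and $\eta'=\eta_{r+Q+1}\ge(1-Q/P)\eta\ge\eta/2$.

- If $V(e^r)<A\eta$, then $V(e^{r+Q})\le(A+2Q)\eta\le6A\eta'$.
- If $A\eta\le V(e^r)\le6A\eta$, then (15) gives $V(e^{r+Q})\le6A\eta-\gamma Q\eta/(4n)\le6A\eta'$.
- Otherwise the first bound in (20) holds, and (15) preserves it.

Apply (20) at the last multiple of $Q$ below $R$. The remaining rounds each increase $V$ by at most twice their step size, so

$$V(e^R)\le\Big(V(e^0)-\frac{\gamma S_R}{2n}\Big)_++18A\eta_R .$$

Since $18A\le P/2$, the theorem follows. ∎

### A.3 Proof of Theorem 2

**The data.** Take $t_0,t,h,p$ from Lemma 3. By the assumption on $n$, (7) holds with $g=6/n\le1/4$.

Use orthonormal vectors $o$, $o_i$ for each client, and $o'_j$ for each example. Each of $\lceil pn\rceil$ clients receives one example with label $-1$:

$$x_j=e^{-(t-h)/2}\,o+\sqrt{1-e^{-(t-h)}}\;o'_j .$$

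Every other client $i$ receives two examples with label $+1$:

$$x_j=e^{-(t+h)/2}\,o+\sqrt{e^{-t_0}-e^{-(t+h)}}\;o_i+\sqrt{1-e^{-t_0}}\;o'_j .$$

These inputs are linearly independent unit vectors. Across clients, their inner products are $e^{-(t-h)}$ within the first class, $e^{-(t+h)}$ within the second, and $e^{-t}$ between the classes. The inner product within a pair is $e^{-t_0}$. Thus H1 holds.

Write $s_j=-y_je_j=1-y_j\mathcal N(x_j)$. In the limit recursion, a Gaussian tail bound gives $|s_j^0-1|<g/2$ for all $j$, with probability at least the right side of (4). We work on this event.

**Nearly balanced pairs.** For a two-example client, suppose that $-\mu$ lies in the convex cone

$$\mathcal C=\{(s,s'):\ s,s'>0,\ |s-s'|\le2g(s+s')\}.$$

With $K=K_\ell(e^{-t_0})\in(0,1)$, we have

$$\mu^\top K_\ell\mu=\tfrac{1+K}2(s+s')^2+\tfrac{1-K}2(s-s')^2 .$$

This has two consequences:

- The values of $D(\mu)$ at the client's own two examples differ by at most $\sqrt2\,|s-s'|/(s+s')\le3g$.
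- At any other example, $D(\mu)$ is within $2\sqrt2\,g^2\le g$ of the corresponding value of $-\Theta_2$.

**Induction.** Put $\Lambda_r=1+gS_r$. We prove that

$$s_j^r\ge1-\frac g2+2gS_r\quad\text{for all }j,\qquad|s_j^r-s_{j'}^r|\le g\Lambda_r\quad\text{for each pair}. \tag{21}$$

We also prove that all local values of $s$ so far are positive, and that those of each two-example client on its own pair lie in $\mathcal C$. These statements hold at $r=0$.

During round $r+1$, local values move by at most $1/4$, so they stay above $\Lambda_r/2$. Each two-example client's $-\mu$ is a nonnegative combination of its current and past local pairs, and so lies in $\mathcal C$ as long as they do. By induction over the local steps, its local pair difference is at most $g\Lambda_r+3g/4\le2g\Lambda_r$. The pair therefore remains in $\mathcal C$.

Every other client changes both members of that pair equally. Their global difference thus grows by at most $3g\eta_{r+1}/n\le g^2\eta_{r+1}$. This preserves the second inequality of (21).

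Finally, $(s_j^{r+1}-s_j^r)/\eta_{r+1}$ equals the appropriate left side of (7), up to three errors:

- rounding $pn$ contributes at most $(1+\sqrt2)/n$;
- replacing the owner's effect by that of another client of its class contributes at most $(1+\sqrt2)/n$;
- imbalance within the pairs contributes at most $g$.

Their sum is at most $2g$. Every $s_j$ therefore increases by at least $2g\eta_{r+1}$, which completes the induction.

For $S_R\ge1$, (21) gives $1-s_j^R\le g/2-2gS_R<-6S_R/n$ for all $j$. These inequalities are strict, so Lemma 1 and the portmanteau theorem yield (4). ∎
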